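\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\nm}[1]{\lVert #1\rVert}

\title{Minimal Markov basis for a signed graph with bounded edge weights and its application to the beta model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the beta model, with any underlying graph and any finite numbers of trials on the edges, has a unique minimal Markov basis, and we describe its elements as closed walks. The result holds for signed graphs, with loops allowed but without half-edges or repeated edges. It contains the description of the Graver basis by Ogawa, Hara and Takemura as the case where the move attains every bound.
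\end{abstract}

\section{Introduction}
\label{sec:intro}

The beta model is the exponential family of random graphs whose sufficient statistic is the degree sequence (see Chatterjee, Diaconis and Sly \cite{CDS}). It is specified by an underlying graph $G$ and a number of trials $n_e$ for each edge $e$. An observation gives $e$ an integer weight between $0$ and $n_e$. An exact test of the model requires sampling from a fiber, the set of all observations with the same degrees. Following Diaconis and Sturmfels \cite{DS}, this is done by a random walk whose steps come from a Markov basis, a set of moves that connects every fiber.

Because of the upper bounds $n_e$, generators of the toric ideal of $G$ need not connect the fibers. The Graver basis, which consists of the primitive moves, always does. Ohsugi and Hibi \cite{OH} gave a necessary condition for a move of a graph to be primitive, and Reyes, Tatakis and Thoma \cite{RTT} gave a characterization. The main theorem of Ogawa, Hara and Takemura \cite[Theorem 1]{OHT} characterizes primitive moves by sequences of vertices. It states that they are the moves of the even closed walks in which no vertex is visited more than twice, and every vertex visited twice cuts the walk into two odd closed walks with no other common vertex. The Graver basis of a signed graph was determined by Chen and Wang \cite{CW}, Chen, Wang and Zaslavsky \cite{CWZ}, and Huh, Kim and Park \cite{HKP}.

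These theorems do not involve $n=(n_e)$, and they do not tell which primitive moves a given model needs. Smaller connecting sets are known in several cases. Interchanges along $4$-cycles go back to Ryser \cite{Ryser} for zero-one tables, and were studied for multigraphs with bounded multiplicities by Fulkerson, Hoffman and McAndrew \cite{FHM}. Rapallo and Yoshida \cite{RY} proved that $4$-cycles suffice for complete bipartite graphs with positive bounds. Hara and Takemura \cite{HT} proved that chordless cycles suffice for bipartite graphs with $n_e\equiv1$. Complete graphs with loops and complete signed graphs, again with $n_e\equiv 1$, are treated in \cite{Nishimura} and \cite{KMP}. The closest result for general $G$ is due to Erd\H{o}s, Kiss, Mikl\'os and Soukup \cite{EKMS}, whose $\mathcal F$-swaps connect all fibers when $n_e\equiv1$. That set is not minimal in general (Section \ref{subsec:small}). Minimal Markov bases for fibers without upper bounds are described in \cite{RTT}; they are not unique even for $K_4$.

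In this paper we determine exactly which moves are needed, for every finite $n$ and every integer matrix whose columns have $1$-norm two and are distinct up to sign. These are the incidence matrices of signed graphs without half-edges or repeated edges. The condition of \cite{OHT} can be read as a restriction on the pairs of terms of a walk whose difference or sum is zero. We impose the same restriction when the difference or sum is, up to sign, the column of an edge on which the move does not attain its bound. The resulting moves form a distance reducing Markov basis, and each of them is the difference of the two points of a two-point fiber. Hence they form the unique minimal Markov basis. When every bound is attained we recover the theorem of \cite{OHT} and a description of the Graver basis of a signed graph. Our proofs do not use those results.

The saving can be large. If $G$ is a simple graph on $N$ vertices, the bounds are positive, and the complement of $G$ has bounded maximum degree, then the minimal basis has $O(N^4)$ elements, while the Graver basis has $N^{\Omega(N)}$ square-free elements.

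Section \ref{sec:model} sets up the model. Section \ref{sec:basis} states and proves the characterization. Section \ref{sec:algorithm} derives an algorithm that lists the basis of a simple graph. Section \ref{sec:examples} contains examples, and Section \ref{sec:remarks} discusses the hypotheses. Two technical lemmas are proved in the Appendix.

\section{The beta model on a signed graph}
\label{sec:model}

Let $V$ and $E$ be finite sets of vertices and edges. We write $\ep_v\in\Z^V$ and $\delta_e\in\Z^E$ for the unit vectors, $\nm{\cdot}$ for the $1$-norm, and $|z|$ for the vector of absolute values of $z$. Inequalities between vectors are coordinatewise.

A \emph{signed graph} is given by an integer matrix $A$ with columns $a_e\in\Z^V$, $e\in E$, such that
\begin{equation}\label{eq:A}
\nm{a_e}=2\quad\text{for all }e,\qquad a_e\neq\pm a_f\quad\text{for }e\neq f .
\end{equation}
Thus $a_e=\pm\ep_u\pm\ep_v$ for an edge with distinct ends $u,v$, and $a_e=\pm2\ep_v$ for a loop. An ordinary graph has $a_e=\ep_u+\ep_v$ for $e=\{u,v\}$.

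Fix $n\in\Z_{\ge0}^E$. Let the weights $x_e$ be independent binomial variables with $n_e$ trials and log-odds $\langle\beta,a_e\rangle$, where $\beta\in\mathbb R^V$. Then
\[
P(x)\propto\exp\langle\beta,Ax\rangle\prod_{e\in E}\binom{n_e}{x_e},
\]
so $Ax$ is a sufficient statistic. Ordinary graphs give the beta model, and columns $\ep_u-\ep_v$ give the Bradley--Terry model. The second assumption in \eqref{eq:A} loses nothing statistically, because trials on equal or opposite columns can be pooled.

The \emph{fibers} are the sets
\[
\cF_{d,n}=\{x\in\Z^E\mid Ax=d,\ 0\le x\le n\}.
\]
A \emph{move} is a vector $z\in\Z^E$ with $Az=0$. By \eqref{eq:A}, a nonzero move has norm at least $3$ and at least two nonzero entries. A \emph{Markov basis} for $(A,n)$ is a set of nonzero moves, closed under negation, by which any two points of any fiber can be joined without leaving the fiber. A set of moves is \emph{distance reducing} if, for any distinct $x,y$ in a fiber, it contains a move $z$ such that $\nm{y-x-z}<\nm{y-x}$ and at least one of $x+z$, $y-z$ is in the fiber. By induction on $\nm{y-x}$, such a set is a Markov basis if it is closed under negation.

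Write $h\sqsubseteq z$ if $h$ is an integer vector and each $h_e$ lies between $0$ and $z_e$, inclusive. A nonzero move $z$ is \emph{primitive} if $0$ and $z$ are the only moves $h\sqsubseteq z$. The \emph{Graver basis} is the set of primitive moves.

To \emph{reorient} an edge $e$ is to replace $a_e$ by $-a_e$ and $x_e$ by $n_e-x_e$. This maps fibers affinely onto fibers and changes the sign of the $e$th entry of every move. It does not affect the conditions on walks stated below.

\section{Minimal Markov basis for a signed graph}
\label{sec:basis}

Our main result is Theorem \ref{thm:main}. Proposition \ref{prop:equiv} restates its condition in terms of a drawing of the walk, and this form is used to construct the two-point fibers.

\subsection{Preliminaries}

As in \cite{CWZ}, we take walks in the double cover of the signed graph. Let $\widetilde V=\{\pm\ep_v\mid v\in V\}$. A \emph{closed walk} of length $\ell$ is a cyclic sequence $w=(p_1,\dots,p_\ell)$ in $\widetilde V$ such that
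\[
p_{i+1}-p_i=\sigma_i a_{e_i},\qquad \sigma_i\in\{1,-1\},\quad e_i\in E .
\]
The indices are taken modulo $\ell$ and are called \emph{positions}. The passage from position $i$ to position $i+1$ is \emph{step} $i$. It determines $\sigma_i$ and $e_i$, and we say that it \emph{uses} $e_i$. The vector
\[
z_w=\sum_{i=1}^{\ell}\sigma_i\delta_{e_i}
\]
is a move. Let $V(w)$ be the set of vertices $v$ such that $\ep_v$ or $-\ep_v$ occurs in $w$. In an ordinary graph the signs of the $p_i$ alternate. Up to an overall sign, a closed walk is then an even closed walk $(v_1,\dots,v_\ell)$ in the usual sense, with $p_i=(-1)^i\ep_{v_i}$.

Two pairs of positions $\{i,j\}$ and $\{k,l\}$ \emph{cross} if the four positions are distinct and the pairs alternate in the cyclic order.

Let $z$ be a move with $|z|\le n$. An edge $e$ is \emph{slack} for $z$ if $|z_e|<n_e$. Put
\[
S(z)=\{0\}\cup\{\pm a_e\mid e\text{ is slack for }z\}.
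\]
A nonzero move $z$ is \emph{$n$-primitive} if $|z|\le n$ and there is no $h$ with
\begin{equation}\label{eq:split}
h\sqsubseteq z,\qquad 2\le\nm h\le\nm z-2,\qquad Ah\in S(z).
\end{equation}
Since nonzero moves have norm at least $3$, an $n$-primitive move is primitive, and the two notions agree when $n=|z|$.

\subsection{Characterization of indispensable walks}
\label{subsec:char}

\begin{condition}\label{cond:1}
The closed walk $w$ has length at least $3$ and $|z_w|\le n$. Moreover, for any two distinct positions $i,j$:
\begin{enumerate}
\item[(i)] if $p_i-p_j\in S(z_w)$, then $i$ and $j$ are consecutive;
\item[(ii)] if $p_i+p_j\in S(z_w)$, then $\{i,j\}$ crosses no pair $\{k,l\}$ with $p_k+p_l=0$.
\end{enumerate}
\end{condition}

\begin{theorem}\label{thm:main}
Let $A$ satisfy \eqref{eq:A} and let $n\in\Z_{\ge0}^E$. For a nonzero move $z$ the following are equivalent.
\begin{enumerate}
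\item[(a)] $z$ belongs to every Markov basis for $(A,n)$.
\item[(b)] $z$ is $n$-primitive.
\item[(c)] $z=z_w$ for a closed walk $w$ satisfying Condition \ref{cond:1}.
\item[(d)] Some fiber $\cF_{d,n}$ is of the form $\{x,x+z\}$.
\end{enumerate}
The set $\cM(A,n)$ of these moves is distance reducing. In particular, it is the unique minimal Markov basis for $(A,n)$.
\end{theorem}

\begin{remark}\label{rem:graver}
Call a closed walk \emph{noncrossing} if it has length at least $3$, its terms are distinct, and no two pairs $\{k,l\}$ with $p_k+p_l=0$ cross. If $n=|z|$, then $S(z)=\{0\}$, and the equivalence of (b) and (c) says that $z$ is primitive if and only if it is the move of a noncrossing walk.

In an ordinary graph, the terms are distinct exactly when each vertex is visited at most twice and two visits to the same vertex are at odd distance. The absence of crossings then says that the two closed walks at a repeated vertex have no other common vertex. So this case is \cite[Theorem 1]{OHT}. We also see that the Graver basis is the union of the sets $\cM(A,n)$ over all $n$.
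\end{remark}

\begin{remark}
Splitting a move into two moves with a single cancellation is a known way to shrink a connecting set; see \cite[Section 2]{HT} and \cite[Lemma 2.2]{EKMS}. Lemma \ref{lem:reduce} below adapts this idea to arbitrary bounds. The main new point is the implication from (b) to (d): a move that cannot be split in this way cannot be replaced by any sequence of other moves.
\end{remark}

For the second form of the condition, let $w$ be a noncrossing walk. A position $i$ is \emph{paired} if $p_{i'}=-p_i$ for some position $i'$, and \emph{single} otherwise. We always write $i'$ for the partner of $i$. Draw the positions on a circle, the steps as arcs, and the pairs $\{i,i'\}$ as straight \emph{chords}. The chords are disjoint and cut the disc into \emph{regions}.

Each step and each single position lies on exactly one region. Two single positions lie on the same region exactly when their pair crosses no chord. If $i$ is paired, then steps $i'-1$ and $i$ lie on the same region, where they meet the two ends of the chord $\{i,i'\}$.

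A region is \emph{thin} if it is bounded by one step and one chord, or by two steps and two chords. Otherwise it is \emph{thick}. An edge $e$ is a \emph{diagonal} if $a_e=\pm(p_i+p_j)$ for single positions $i,j$ on the same region, where $i=j$ is allowed. A diagonal is never used by $w$.

\begin{condition}\label{cond:2}
The closed walk $w$ is noncrossing and $|z_w|\le n$. Moreover:
\begin{enumerate}
\item[(i)] every unused edge $e$ with $n_e\ge1$ and with all its ends in $V(w)$ is a diagonal;
\item[(ii)] if step $i$ lies on a thick region and both $i$ and $i+1$ are paired, then $n_{e_i}=1$.
\end{enumerate}
\end{condition}

\begin{proposition}\label{prop:equiv}
Conditions \ref{cond:1} and \ref{cond:2} are equivalent.
\end{proposition}

For a simple graph with all $n_e\ge2$, part (ii) is the strong primitivity of \cite{RTT}.

We need five lemmas. The first shows that the $n$-primitive moves suffice.

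\begin{lemma}\label{lem:reduce}
The set of $n$-primitive moves is distance reducing.
\end{lemma}

\begin{proof}
Let $x\ne y$ be in the same fiber and put $g=y-x$. Let $I_e$ be the integer interval with ends $0$ and $g_e$. Say that $u\in\Z^E$ is \emph{near} $g$ if $u_e\in I_e$ for all $e$ with at most one exception, where an exceptional edge $e$ must be slack for $g$ and $u_e$ must be at distance $1$ from $I_e$. Such a vector satisfies $|u|\le n$. Since $g$ is near itself, we can choose a nonzero move $z$ near $g$ of least norm.

We claim that $z$ is $n$-primitive. Otherwise take $h$ as in \eqref{eq:split} and put $\{h_1,h_2\}=\{h,z-h\}$. Both vectors are near $g$. An edge $e$ can be exceptional for $h_k$ only if it is exceptional for $z$ and $(h_k)_e=z_e\neq 0$. So we may assume $h_1\sqsubseteq g$. If $Ah_1=0$, then $h_1$ contradicts the choice of $z$. Hence $Ah_1=-\sigma a_f$, with $\sigma=\pm1$ and $f$ slack for $z$. The vectors
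\[
z_1=h_1+\sigma\delta_f,\qquad z_2=h_2-\sigma\delta_f
\]
are nonzero moves of norm less than $\nm z$. If $f$ is slack for $g$, then $z_1$ is near $g$. If not, then $z_f\in I_f$ and $|z_f|<n_f=|g_f|$. Choose $k$ so that the unit added to $h_k$ has the sign of $g_f$. Then $(z_k)_f\in I_f$, so $z_k$ is near $g$. Both cases contradict the choice of $z$, and the claim follows.

We have $|g_e-z_e|=|g_e|-|z_e|$ at a nonexceptional edge, and $|g_e-z_e|=|g_e|-|z_e|+2$ at an exceptional edge. Therefore
\[
\nm{g-z}\le\nm g-\nm z+2<\nm g .
\]
Let $J_e$ be the interval with ends $x_e$ and $y_e$. At a nonexceptional edge, both $x_e+z_e$ and $y_e-z_e$ lie in $J_e$. At an exceptional edge they are the two integers adjacent to $J_e$, one on each side. This edge is slack for $g$, so one of the two lies in $[0,n_e]$. Hence $x+z$ or $y-z$ is in the fiber.
\end{proof}

\begin{lemma}\label{lem:walk}
Every $n$-primitive move $z$ equals $z_w$ for a closed walk $w$ satisfying Condition \ref{cond:1}.
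\end{lemma}

\begin{proof}
Write $z$ as a sum of $\nm z$ signed unit vectors $\sigma\delta_e$. Take one of them and write $\sigma a_e=p_2-p_1$ with $p_1,p_2\in\widetilde V$. Suppose that $p_1,\dots,p_k$ have been built from $k-1$ of the summands and that $p_k\ne p_1$. The images under $A$ of the remaining summands add up to $p_1-p_k$, which has negative inner product with $p_k$. So some remaining summand has $\langle\sigma a_e,p_k\rangle<0$, and then $p_{k+1}=p_k+\sigma a_e$ belongs to $\widetilde V$. We must eventually return to $p_1$. Since $z$ is primitive, all summands have then been taken. This gives $w$ with $z_w=z$ and $\ell=\nm z\ge3$. Any set of $r$ steps defines a vector $h\sqsubseteq z$ of norm $r$.

If (i) fails for $i,j$, let $h$ consist of the steps from $i$ to $j$. Then $Ah=p_j-p_i\in S(z)$. If (ii) fails, name the positions so that their cyclic order is $k,i,l,j$. Let $h$ consist of the steps from $k$ to $i$ and from $l$ to $j$. Then
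\[
Ah=(p_i-p_k)+(p_j-p_l)=p_i+p_j\in S(z).
\]
In either case $h$ contains at least two steps and omits at least two. So \eqref{eq:split} holds, a contradiction.
\end{proof}

The next two lemmas concern an arbitrary noncrossing walk $w$. They are proved in the Appendix.

\begin{lemma}\label{lem:steps}
If $p_j-p_k=\pm a_{e_i}$, then $\{j,k\}=\{i,i+1\}$, or both $i$ and $i+1$ are paired and $\{j,k\}=\{i',(i+1)'\}$. When both are paired, $i'$ and $(i+1)'$ are consecutive if and only if step $i$ lies on a thin region. Two distinct steps use the same edge if and only if they lie on the same thin region, and then they use it with the same sign.
\end{lemma}

In particular $1\le|(z_w)_e|\le2$ for every used edge, and $|(z_w)_e|=1$ on thick regions.

\begin{lemma}\label{lem:parity}
Put $z=z_w$. Orient the edges so that all $\sigma_i=1$ and every diagonal has the form $a_e=p_i+p_j$. Let $m$ be a move supported on the used edges and the diagonals. Put
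\[
\mu_i=m_{e_i}/z_{e_i}\quad\text{for each step }i,\qquad
\gamma_i=\mu_i-\mu_{i'-1}\quad\text{for each paired }i .
\]
\begin{enumerate}
\item[(i)] $\displaystyle\sum_{i\text{ paired}}\gamma_i+2\sum_{e\text{ diagonal}}m_e=0$.
\item[(ii)] Each $\gamma_i$ is an even integer, and $\gamma_i=0$ if step $i$ lies on a thin region.
\item[(iii)] If $m$ vanishes on the diagonals, then $\mu_{i-1}=\mu_i$ for every single position $i$. If in addition all $\gamma_i=0$, then $m=tz$ for an integer $t$.
\end{enumerate}
\end{lemma}

We now choose a point at which the bounds force $\gamma_i\ge-1$. Parity improves this to $\gamma_i\ge0$, which is enough to determine the fiber.

\begin{lemma}\label{lem:rigid}
If $w$ satisfies Condition \ref{cond:2}, then some fiber is of the form $\{x,x+z_w\}$.
\end{lemma}

\begin{proof}
Put $z=z_w$ and delete the edges with $n_e=0$. Call an edge \emph{outer} if it has an end outside $V(w)$. By Condition \ref{cond:2}(i), every edge is used, a diagonal, or outer. Let $\varphi$ be a linear form that vanishes on $\ep_v$ for $v\in V(w)$ and takes distinct positive values on the other $\ep_v$. Then $\varphi(a_e)\ne0$ exactly for the outer edges. Orient these so that $\varphi(a_e)>0$, and orient the other edges as in Lemma \ref{lem:parity}.

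Put $x_e=0$ on the diagonals and the outer edges. Call a used edge \emph{low} if $x_e=0$ and \emph{high} if $x_e=n_e-z_e$. For each paired $i$ such that step $i$ lies on a thick region, make $e_i$ low and $e_{i'-1}$ high. By Lemma \ref{lem:steps}, an edge receives both requirements only if its unique step begins and ends at paired positions. Then $n_e=z_e=1$ by Condition \ref{cond:2}(ii), and the requirements agree. If there is no such $i$, make one used edge low and another high. Make all remaining used edges low. Now $x$ and $x+z$ lie in one fiber, and there is at least one low edge and at least one high edge.

Let $x+m$ be any point of this fiber. On the outer edges $m_e\ge0$, and $\sum_e\varphi(a_e)m_e=\varphi(Am)=0$. So $m$ vanishes on them and Lemma \ref{lem:parity} applies. On the diagonals $m_e\ge0$. If $i$ is paired and step $i$ lies on a thick region, then $\mu_i\ge0$ and $\mu_{i'-1}\le1$. Thus $\gamma_i\ge-1$, and hence $\gamma_i\ge0$ because it is even. The other $\gamma_i$ are zero.

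All terms in Lemma \ref{lem:parity}(i) are therefore nonnegative, so all of them vanish. By Lemma \ref{lem:parity}(iii), $m=tz$ with $t\in\Z$. A low edge gives $t\ge0$ and a high edge gives $t\le1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:equiv}]
Suppose that $w$ satisfies Condition \ref{cond:1}. Consecutive terms of a walk are distinct and $0\in S(z_w)$, so $w$ is noncrossing.

Let $e$ be as in Condition \ref{cond:2}(i). It is slack. We cannot have $a_e=p_i-p_j$, since $i,j$ would be consecutive and $e$ would be used. Hence $a_e=\pm(p_i+p_j)$ for some $i,j$. If $i$ were paired, we would have $a_e=\pm(p_j-p_{i'})$, which was just excluded. So $i$ is single, and so is $j$. By Condition \ref{cond:1}(ii) they lie on the same region, and $e$ is a diagonal.

Next let step $i$ be as in Condition \ref{cond:2}(ii). By Lemma \ref{lem:steps}, $i'$ and $(i+1)'$ are not consecutive, and $e_i$ is used once. As $p_{i'}-p_{(i+1)'}=\pm a_{e_i}$, the edge $e_i$ is not slack. Hence $n_{e_i}=1$.

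Conversely, suppose that $w$ satisfies Condition \ref{cond:2}. The requirements of Condition \ref{cond:1} for the element $0\in S(z_w)$ hold because $w$ is noncrossing. Let $e$ be a slack edge such that $\pm a_e$ is a sum or a difference of two terms of $w$. Then $e$ is a diagonal or is used. If it is a diagonal, the only such expression is the sum $p_i+p_j$ that defines it, and $\{i,j\}$ crosses no chord.

Let $e=e_i$ be used, so that $n_e\ge2$. If $i$ and $i+1$ are both paired, then step $i$ lies on a thin region by Condition \ref{cond:2}(ii). Lemma \ref{lem:steps} now shows that $p_j-p_k=\pm a_e$ only for consecutive $j,k$. Finally, $p_j+p_k=\pm(p_{i+1}-p_i)$ forces $\{j,k\}=\{i',i+1\}$ or $\{j,k\}=\{i,(i+1)'\}$. Both positions then lie on the boundary of the region of step $i$, so their pair crosses no chord.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:reduce} the $n$-primitive moves form a distance reducing Markov basis, so (a) implies (b). Lemma \ref{lem:walk} shows that (b) implies (c). Proposition \ref{prop:equiv} and Lemma \ref{lem:rigid} show that (c) implies (d). A fiber $\{x,x+z\}$ can be connected only by $\pm z$, so (d) implies (a). Thus $\cM(A,n)$ is a distance reducing Markov basis contained in every Markov basis.
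\end{proof}

The parity argument also applies to the primitive moves that Theorem \ref{thm:main} discards. They are not needed for connectivity, but all those within the bounds occur as edges of the fiber polytopes.

\begin{proposition}\label{prop:edge}
Let $A$ satisfy \eqref{eq:A} and let $n\in\Z_{\ge0}^E$. Every primitive move $z$ with $|z|\le n$ is the difference of two adjacent vertices of the convex hull of some fiber $\cF_{d,n}$.
\end{proposition}

\begin{proof}
By Remark \ref{rem:graver}, $z=z_w$ for a noncrossing walk $w$. Orient the edges as in Lemma \ref{lem:parity}, and put $x_e=0$ on the unused edges. Each thick region has at least two steps. Make the edge of one of them high and the edges of the others low. If there is no thick region, make one used edge low and another high. Make all remaining used edges low.

The points $x+m$ of the fiber of $x$ that vanish on the unused edges span a face $Q$ of its convex hull. For such a point, Lemma \ref{lem:parity}(ii) and (iii) show that the integers $\mu_i$ on any one thick region have the same parity. Let $j$ be the chosen step of this region and $i$ any other step on it. Then $\mu_i-\mu_j\ge-1$, and hence $\mu_i-\mu_j\ge0$. These linear inequalities are valid on $Q$, so the points at which all of them are equalities span a face of $Q$. It contains $x$ and $x+z$. At any of these points all $\gamma_i$ vanish, so $m=tz$ with $t\in\{0,1\}$ as before.
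\end{proof}

Without upper bounds the corresponding statement is false. The edge directions then form the universal Gr\"obner basis \cite[Chapter 7]{Sturmfels}, which for a graph can be smaller than the Graver basis \cite{TT}.

\section{Algorithm for generating the minimal Markov basis}
\label{sec:algorithm}

In this section $G$ is an ordinary simple graph on $N$ vertices and $n_e\ge1$ for every edge. Let $\Delta$ be the maximum degree of the complement of $G$, that is, the largest number of structural zeros at a vertex. A \emph{non-neighbor} of $v$ is a neighbor of $v$ in the complement. The \emph{degree} of a move $z$ is $\nm z/2$.

\begin{algorithm}\label{alg}\ \\
Input: the graph $G$ and the bounds $n$.\\
Output: a pair $\pm z$ of elements of $\cM(A,n)$, or nothing.
\begin{enumerate}
\item Choose vertices $v_1,v_2,v_3,v_4$, not necessarily distinct, and an integer $k$ with $0\le k\le\Delta$.
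\item Choose $k$ distinct non-neighbors $v_5,v_7,\dots,v_{2k+3}$ of $v_2$ and $k$ distinct non-neighbors $v_6,v_8,\dots,v_{2k+4}$ of $v_3$. Stop if this is impossible.
\item If $w=(v_1,\dots,v_{2k+4})$ is a closed walk of $G$ satisfying Condition \ref{cond:1}, output $\pm z_w$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $G$ be a simple graph with positive bounds, as above. The possible outputs of Algorithm \ref{alg} are exactly the elements of $\cM(A,n)$. These have degree at most $\Delta+2$, and up to sign there are fewer than $3(\Delta!)^2N^4$ of them. For every $\Delta\ge0$ and $N\ge2\Delta+4$, some graph attains the degree bound.
\end{theorem}

\begin{proof}
Every output is in $\cM(A,n)$ by Theorem \ref{thm:main}. Conversely, let $w=(v_1,\dots,v_{2k+4})$ satisfy Condition \ref{cond:1}. We first find two consecutive single positions. This is immediate if there is no chord. Otherwise take a paired position $i$ for which the arc from $i$ to $i'$ is shortest. The positions inside this arc are single, because chords do not cross. Its length is odd, and it is at least $3$ because $G$ has no loop.

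So we may assume that positions $2$ and $3$ are single. The vertices at odd positions are distinct and differ from $v_2$. The used edges at $v_2$ lead to $v_1$ and $v_3$. An edge $\{v_2,v_j\}$ with $j\ge5$ odd would therefore be unused, hence slack, contrary to Condition \ref{cond:1}(i). Thus $v_5,\dots,v_{2k+3}$ are distinct non-neighbors of $v_2$, and $k\le\Delta$. The same argument applies to $v_3$ and the even positions. Hence the algorithm can produce $w$, and $z_w$ has degree $k+2\le\Delta+2$. The number of choices is at most
\[
N^4\sum_{k=0}^{\Delta}\Bigl(\frac{\Delta!}{(\Delta-k)!}\Bigr)^2<3(\Delta!)^2N^4 .
\]

For the last assertion, fix a cycle of length $2\Delta+4$ in $K_N$. Delete the edges that join vertices at odd distance at least $3$ along it. The complement of the resulting graph has maximum degree $\Delta$, and the cycle satisfies Condition \ref{cond:2}.
\end{proof}

Given a table of the bounds and lists of non-neighbors, Step 3 takes $O((\Delta+2)^3)$ operations. For fixed $\Delta$, running through all choices lists the whole basis, with repetitions, in $O(N^4)$ time. Alternatively, one can make the choices and the final sign uniformly at random. This gives a symmetric proposal, and the resulting Metropolis--Hastings chain is irreducible on every fiber.

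For comparison, let $N\ge8(\Delta+1)$ and $\ell=2\lfloor N/4\rfloor$, and build an $\ell$-cycle of $G$ one vertex at a time. Each new vertex must avoid fewer than $N/2$ earlier vertices and at most $2\Delta$ non-neighbors. So $G$ has at least $(N/4)^\ell/(2\ell)=N^{\Omega(N)}$ even cycles, each of which gives a square-free element of the Graver basis.

\section{Examples}
\label{sec:examples}

We count moves up to sign.

\subsection{Two small graphs}
\label{subsec:small}

By Condition \ref{cond:2} and Lemma \ref{lem:steps}, $\cM(A,n)$ depends only on the numbers $\min(n_e,2)$. The dependence is not monotone. Let $G$ consist of a central triangle with a further triangle attached at each of its three vertices. Its Graver basis has ten elements, which are listed below with their membership in $\cM(A,n)$.

\begin{center}
\begin{tabular}{lccc}
\hline
walk & number & $n_e\equiv1$ & $n_e\equiv2$\\
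\hline
central triangle and one attached triangle & 3 & yes & yes\\
two attached triangles and a doubled edge & 3 & no & yes\\
two attached triangles and a doubled $2$-edge path & 3 & no & no\\
all four triangles & 1 & yes & no\\
\hline
\end{tabular}
\end{center}

The second and third rows exceed the bound $1$. The third row also violates Condition \ref{cond:2}(i). The last row satisfies Condition \ref{cond:2}(ii) exactly when all three central edges have bound $1$.

Next let $G$ consist of the triangles $123$ and $145$ and the edge $\{2,4\}$, with $n_e\equiv1$. In the walk $(1,2,3,1,5,4)$ no unused edge joins positions at odd distance, so it is an $\mathcal F$-swap in the sense of \cite{EKMS}. It is also primitive. However, $\{2,4\}$ joins two different regions, so this move is not needed. The minimal basis consists of the two $4$-cycles.

\subsection{Bipartite graphs and complete graphs with loops}

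Let $G$ be bipartite, with positive bounds. A noncrossing walk has no paired position, and there are no diagonals. So $\cM(A,n)$ consists of the chordless cycles, whatever the bounds are. This contains the connectivity results of \cite{Ryser}, \cite{RY} and \cite{HT} quoted in Section \ref{sec:intro}.

Let $G$ be complete with a loop at every vertex, and let $n_e\equiv1$. If a walk satisfying Condition \ref{cond:1} has a single position, then it has length $4$, by the argument for $v_2$ in the proof of Theorem \ref{thm:alg}. If all positions are paired and $|V(w)|=k$, then all edges and loops on $V(w)$ are used, so $2k=k(k+1)/2$ and $k=3$. Thus $\cM(A,n)$ consists of the $4$-cycles, the triangles with one loop and the triangles with three loops. These are the double edge swaps and the triangle-loop swaps, which Nishimura \cite{Nishimura} proved to be sufficient.

\section{Concluding remarks}
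\label{sec:remarks}

Theorem \ref{thm:main} extends the description of primitive walks in \cite{OHT} to a description of the unique minimal Markov basis for any finite bounds. Minimality refers to all fibers of a model together. A particular fiber may be connected by fewer moves, and we make no claim about mixing times.

Uniqueness depends on the hypotheses. Without upper bounds, any two of the three $4$-cycles of $K_4$ form a Markov basis. For three equal columns with bound $1$, any two of the three moves $\delta_e-\delta_f$ do.

Uniqueness can also fail if half-edges, that is, columns of norm one, are allowed. Take $n_e\equiv1$ and
\[
A=\begin{pmatrix}1&0&1&1&2\\0&1&1&-1&0\end{pmatrix}.
\]
Up to sign, the nonzero moves with $|z|\le n$ are
\begin{gather*}
z_1=(-1,-1,1,0,0),\quad z_2=(-1,1,0,1,0),\quad z_3=(1,-1,1,0,-1),\\
z_4=(1,1,0,1,-1),\quad z_5=(0,0,1,1,-1),
\end{gather*}
and $z_5=z_1+z_4=z_2+z_3$. Whenever $z_5$ can be added to a point, so can one of $z_1,\dots,z_4$, according to the first two coordinates of the point. Hence $z_1,\dots,z_4$ form a Markov basis. Each of $z_3=z_5-z_2$ and $z_4=z_5-z_1$ has a single cancellation, and so can be carried out in one of the two orders. Hence $z_1,z_2,z_5$ also form a Markov basis. The common moves $z_1,z_2$ do not, since they fix the last coordinate.

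We leave open the description of minimal Markov bases with half-edges, and with bounded and unbounded edges in the same graph.

\appendix
\section{Proofs of Lemmas \ref{lem:steps} and \ref{lem:parity}}

\subsection{Proof of Lemma \ref{lem:steps}}

For elements of $\widetilde V$, an equation $r-s=p-q\ne0$ forces $(r,s)=(p,q)$ or $(r,s)=(-q,-p)$. The terms of $w$ are distinct. So the ordered pairs $(j,k)$ with $p_k-p_j=p_{i+1}-p_i$ are $(i,i+1)$ and, when both of these positions are paired, $((i+1)',i')$. This proves the first assertion. Since $\ell\ge3$, step $i$ is the only step between positions $i$ and $i+1$. Any other step using $e_i$ must therefore join $(i+1)'$ and $i'$.

If $i$ or $i+1$ is single, then $e_i$ is used once and the region of step $i$ is thick. Suppose that both are paired. If $i'=i+1$, the two ordered pairs coincide. Then $e_i$ is used once, and step $i$ lies on a region with one step and one chord.

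Otherwise the four positions are distinct. Since chords do not cross, their cyclic order is $i,\ i+1,\ (i+1)',\ i'$. Hence $i'$ and $(i+1)'$ are consecutive only when $i'$ directly follows $(i+1)'$. This happens exactly when the region of step $i$ has two steps and two chords. Its second step then has difference $p_{i'}-p_{(i+1)'}=p_{i+1}-p_i$, so it uses $e_i$ with the same sign.
\qed

\subsection{Proof of Lemma \ref{lem:parity}}

For a position $i$, let $c_i$ be the sum of $m_e$ over the diagonals with an end at $i$, a loop being counted twice. Thus $c_i=0$ if $i$ is paired. Put $D_i=\mu_i-\mu_{i-1}$. A used edge $e$ occurs in exactly $z_e$ steps, so
\[
0=Am=\sum_i\mu_i(p_{i+1}-p_i)+\sum_ic_ip_i=\sum_i(c_i-D_i)p_i .
\]
Comparing coordinates gives
\begin{equation}\label{eq:D}
D_i=c_i\quad(i\text{ single}),\qquad D_i=D_{i'}\quad(i\text{ paired}).
\end{equation}
The definitions also give
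\begin{equation}\label{eq:gamma}
D_i+D_{i'}=\gamma_i+\gamma_{i'}\quad(i\text{ paired}).
\end{equation}
Substituting these in $\sum_iD_i=0$ proves (i).

Let $i$ be paired, and let $K$ be the set of positions strictly inside the arc from $i$ to $i'$. The set $K$ is closed under taking partners, and it contains both ends or neither end of each diagonal. Consider
\[
u=\sum_{k\in K\cup\{i\}}\mu_k(p_{k+1}-p_k)+\sum_{k\in K}c_kp_k .
\]
By Lemma \ref{lem:steps}, all steps using a given edge lie on one region, and so on one side of the chord $\{i,i'\}$. Hence $u$ is the sum of $m_ea_e$ over a set of edges. Every column of $A$ has an even coordinate sum, so the same is true of $u$. On the other hand, \eqref{eq:D} gives
\[
u=-\mu_ip_i+\mu_{i'-1}p_{i'}+\sum_{k\in K}(c_k-D_k)p_k=-(\mu_i+\mu_{i'-1})p_i .
\]
Therefore
\begin{equation}\label{eq:even}
\mu_i+\mu_{i'-1}\in2\Z .
\end{equation}
If the region of steps $i$ and $i'-1$ is thick, then $\mu_i$ and $\mu_{i'-1}$ are integers, so their difference $\gamma_i$ is even. If it is thin, these steps use the same edge, so $\gamma_i=0$. This proves (ii).

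If $m$ vanishes on the diagonals, then $D_i=0$ at the single positions by \eqref{eq:D}. If also all $\gamma_i=0$, then $D_i=0$ at the paired positions by \eqref{eq:D} and \eqref{eq:gamma}. So all $\mu_i$ have a common value $t$, and $m=tz$. If some position is paired, then $t\in\Z$ by \eqref{eq:even}. Otherwise every used edge has $z_e=1$, and again $t\in\Z$. This proves (iii).
\qed

\end{document}
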